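# Learning Measurement Classes without Collapsing the Training Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner of quantum measurement classes measures its training states and thereby destroys them. We ask when it can hand them back. A learner is *gentle* if, for every data distribution, it returns the entire training set with average fidelity at least $1-\beta$. We consider binary labels, the 0-1 loss, finite-dimensional features, and learners that output a member of the class. First, any $m$ predictors, compatible or not, can be learned gently to accuracy $\epsilon$ with confidence $3/4$ from $O(\log^2 m/(\beta\epsilon^2))$ samples, in every dimension. For small $\epsilon$ and $\beta$ this is optimal in the worst case. Second, we characterize the families of finite classes that can be learned gently with a sample size independent of cardinality and dimension. They are the learnable families in which a near-optimal predictor can be drawn from a distribution that is insensitive to small changes in the risks and the label frequency. For unions of boundedly many compatible sets of sharp measurements, the criterion is bounded Littlestone dimension. In particular, threshold measurements commute and are learnable with a dimension-free sample size, but not gently.**

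## I. INTRODUCTION

A classical training set can be consulted any number of times. Once one learner has finished, the data can be audited, archived, or passed to another learner with a different concept class. Quantum data comes with no such guarantee.

Heidari, Padakandla and Szpankowski [1] formulated PAC learning for features that are quantum states and predictors that are measurements. They identified the collapse of the training states as the central obstacle. Their remedy is to partition the concept class into compatible sets, so that one sample serves every predictor in a set. This re-uses samples within a run of the algorithm, but the samples are spent when the run ends. That happens even if the whole class is compatible, since the features need not be diagonal in its eigenbasis.

Must learning consume the data? Which measurement classes can be learned by an algorithm that returns all its training states almost intact, and how many samples does it need?

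For a class of $m$ predictors we determine the worst-case cost up to a constant. At confidence $3/4$, small accuracy $\epsilon$ and small damage $\beta$, it is $\Theta(\log^2 m/(\beta\epsilon^2))$ (Thms. 1 and 2). The upper bound holds for arbitrary measurements and the lower bound already holds for commuting ones. Incompatibility therefore costs nothing in the worst case.

Our main result, Thm. 3, says when the cost can be made independent of the size and dimension of the class. Two conditions are together necessary and sufficient. One is ordinary learnability. The other involves neither samples nor quantum mechanics: there must be a randomized rule that maps a vector of risks to a near-minimizer and barely reacts to small perturbations of that vector. Neither condition implies the other.

Both directions of Thm. 3 need an argument. A gentle learner may treat two distributions with identical risks quite differently, so it does not directly supply such a rule. We extract one by running the learner along a random walk on the set of distributions. Conversely, a learner that finds one good predictor does not directly supply the whole risk vector on which the rule acts. We show that the existence of the rule makes this vector estimable.

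We close with related work. The sample complexity of the model of [1] is studied in [2]–[5], without any requirement that samples survive. At fixed accuracy, selecting the best of $m$ observables was shown to take $O(\log^2m)$ samples by Bădescu and O'Donnell [6], and $O(\log m)$ by Chen et al. [7, App. A]. Estimating all $m$ takes $O(\log^2 m)$ samples in any dimension [8], [9]. These procedures do not promise to return their input.

The closest work is that of Aaronson and Rothblum [10]. They relate gentle measurement to differential privacy, and give a shadow tomography procedure that is gentle in a worst-case sense. Its sample size is polynomial in $\log m$ and the logarithm of the dimension. Arunachalam, Quek and Smolin [11] connect privacy, stability and online learning of quantum states.

Classically, privacy is tied to the Littlestone dimension [12]–[15] and to replicability [16], [17]. Bun et al. [16] found a quadratic cost for replicable learning, up to logarithmic factors, and Thm. 2 is a counterpart of that bound. We know of no earlier version of Thm. 3, even for commuting unsharp measurements. Borrowed techniques are credited where they are used.

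### A. Preliminaries

Hilbert spaces and concept classes are finite, in dimension and cardinality respectively, but may be arbitrarily large. We write $[T]=\{1,\dots,T\}$. For a PMF $\pi$, the unit vector $\sqrt\pi$ is its coordinatewise square root. Total variation distance satisfies

$$1-\mathrm{TV}(\pi,\pi')\le\langle\sqrt\pi,\sqrt{\pi'}\rangle,\qquad \mathrm{TV}(\pi,\pi')\le\|\sqrt\pi-\sqrt{\pi'}\|\le\sqrt{2\,\mathrm{TV}(\pi,\pi')}.\tag{1}$$

As in [1], *compatible* means commuting, *sharp* means projective, and LA abbreviates learning algorithm. We count samples only and make no claim about running time.

## II. MODEL FORMULATION AND PROBLEM STATEMENT

A sample is a pair $(\psi,y)$, where $\psi\in\mathcal H$ is a unit vector and $y\in\{+1,-1\}$ is a classical label. Samples are IID from an unknown finitely supported distribution $P$. Mixed features are included as mixtures of pure ones. The *source* of $P$ is the density operator

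$$\rho=\rho_+\oplus\rho_-,\qquad \rho_\pm=\mathbb E_P\big[\mathbb 1(y=\pm1)\,|\psi\rangle\langle\psi|\big].$$

We put $p_\rho=\operatorname{tr}\rho_+$.

A predictor is an operator $0\le M\le I$, the effect of predicting $+1$. Its risk is

$$l_\rho(M)=\operatorname{tr}(\rho A_M),\qquad A_M=(I-M)\oplus M .$$

Given a concept class $\mathcal C$, we call $M\in\mathcal C$ *$\epsilon$-optimal* for $\rho$ if $l_\rho(M)\le\min_{\mathcal C}l_\rho+\epsilon$. Exchanging the labels gives the source $\rho^\flat=\rho_-\oplus\rho_+$, for which $l_{\rho^\flat}=1-l_\rho$.

To speak of what remains after learning, we describe an LA by an instrument.

**Defn 1.** A $\mathcal C$–LA on $n$ samples assigns to each label string $\mathbf y$ operators $K^{\mathbf y}_{M,k}$ on $\mathcal H^{\otimes n}$, indexed by $M\in\mathcal C$ and an auxiliary index $k$, with $\sum_{M,k}K^{\mathbf y\dagger}_{M,k}K^{\mathbf y}_{M,k}=I$. It outputs $M$ and returns the $n$ systems. Its *damage* on $P$ is

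$$1-\mathbb E\sum_{M,k}\big|\langle\Psi|K^{\mathbf y}_{M,k}|\Psi\rangle\big|^2,\qquad\Psi=\psi_1\otimes\cdots\otimes\psi_n .$$

The LA is *$\beta$-gentle* if its damage is at most $\beta$ for every $P$. It is *$(\epsilon,\delta)$-accurate* if, for every $P$, its output is $\epsilon$-optimal with probability at least $1-\delta$.

**Remark 1.** The damage is the probability that the returned systems fail a joint test against the states actually supplied. The LA may read the labels freely, measure collectively and attempt repairs. If it is $\beta$-gentle, the returned state is within expected trace distance $\sqrt\beta$ of the original training set.

Every individual class turns out to be gently learnable. The qualitative question concerns bounds that hold uniformly over a family of classes.

**Defn 2.** A family $\mathfrak F$ of concept classes, possibly on different Hilbert spaces, is *learnable* if for all $\epsilon,\delta>0$ there is one $n$ such that every $\mathcal C\in\mathfrak F$ has an $(\epsilon,\delta)$-accurate LA on $n$ samples. It is *gently learnable* if, for all $\epsilon,\delta,\beta>0$, the same holds with $\beta$-gentle LAs.

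**Ex. 1.** A particle is in a superposition over $T$ sites on a line. The predictor $M_s=\sum_{t\le s}|t\rangle\langle t|$ asks whether it occupies one of the first $s$ sites. These classes are compatible and have VC dimension at most one. Measuring positions and running classical ERM shows that they form a learnable family, but it destroys the superpositions. Cor. 1 will show that no subtler LA avoids this with a sample size independent of $T$.

## III. GENTLE INSTRUMENTS AND SMOOTH SELECTION

### A. Damage and the Dependence of the Output on the Samples

The damage depends on $P$, and not only on its source. We first replace it by an entanglement fidelity. Let $\rho_{|\mathbf y}$ be the state of the $n$ features given their labels, and set

$$F(\rho)=\mathbb E_{\mathbf y}\sum_{M,k}\big|\operatorname{tr}(K^{\mathbf y}_{M,k}\,\rho_{|\mathbf y})\big|^2 .$$

Writing $K_{M,k}=\bigoplus_{\mathbf y}K^{\mathbf y}_{M,k}$, Jensen's inequality gives

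$$F(\rho)\ge\sum_{M,k}\big|\operatorname{tr}(K_{M,k}\,\rho^{\otimes n})\big|^2.\tag{2}$$

**Lemma 1.** *Every $P$ with source $\rho$ suffers damage at most $1-F(\rho)$. Some such $P$ suffers damage at least $(1-F(\rho))/2$.*

*Proof.* The first claim is Jensen's inequality conditional on $\mathbf y$. For the second we use a two-basis verification test, as in [18].

Let $\sum_{i=1}^d r_i|i\rangle\langle i|$ be the state of one feature given its label, where $d=\dim\mathcal H$. With $\zeta=e^{2\pi\sqrt{-1}/d}$, put

$$f_k=d^{-1/2}\sum_i\zeta^{ik}|i\rangle,\qquad \phi_k=\sum_i\sqrt{r_i}\,\zeta^{-ik}|i\rangle,\qquad \Gamma=\sum_i\sqrt{r_i}\,|ii\rangle=d^{-1/2}\sum_k f_k\otimes\phi_k .$$

Generate the feature by measuring the first factor of $\Gamma$ in the basis $\{|i\rangle\}$ or $\{f_k\}$, each with probability $1/2$. This defines $P$.

Testing a returned feature against the supplied one corresponds to the operator $(Q_0+Q_1)/2$. Here $Q_0$ projects onto $\operatorname{span}\{|ii\rangle\}$ and $Q_1$ onto $\operatorname{span}\{f_k\otimes\phi_k\}$. Since $Q_0(f_k\otimes\phi_k)=d^{-1/2}\Gamma$, we have $Q_0Q_1=|\Gamma\rangle\langle\Gamma|$. So the test operator fixes $\Gamma$ and is at most $1/2$ on its orthogonal complement.

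The tensor product of the $n$ test operators has the same property relative to the product of the $n$ purifications. Measurements on the first factors commute with the LA. The joint test therefore passes with probability at most $F+(1-F)/2$. ∎

Next we show that the output of a gentle LA hardly depends on which samples were drawn. Write a source as a finite mixture $\rho=\sum_xp(x)\omega_x$ of sources, which we call *atoms*. For $S=(x_1,\dots,x_n)$, let $\mu_S$ be the output PMF on input $\omega_{x_1}\otimes\cdots\otimes\omega_{x_n}$. With $S\sim p^n$, define

$$\mu_\rho=\mathbb E\,\mu_S,\qquad\Phi=\mathbb E\sqrt{\mu_S}.$$

Then $\mu_\rho$ is the output PMF on $\rho^{\otimes n}$. Moreover, $\Phi^2\le\mu_\rho$ coordinatewise, and $\mathbb E\|\sqrt{\mu_S}-\Phi\|^2=1-\|\Phi\|^2$.

**Lemma 2.** *If the LA is $\beta$-gentle and the numbers $p_{\omega_x}$ lie in an interval of length $\kappa\le1$, then $\|\Phi\|^2\ge1-2\beta-2n\kappa$.*

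*Proof.* Let $w_{S,\mathbf y}$ be the square root of the output PMF given $S$ and $\mathbf y$. Minkowski's inequality and $|\operatorname{tr}K\sigma|^2\le\operatorname{tr}K^\dagger K\sigma$ give

$$\Big(\sum_k|\operatorname{tr}(K^{\mathbf y}_{M,k}\rho_{|\mathbf y})|^2\Big)^{1/2}\le\sum_S\Pr(S|\mathbf y)\,w_{S,\mathbf y}(M).$$

Hence, for independent $S,S'\sim p^n$,

$$F(\rho)\le\mathbb E\sum_{\mathbf y}\frac{\Pr(\mathbf y|S)\Pr(\mathbf y|S')}{\Pr(\mathbf y)}\langle w_{S,\mathbf y},w_{S',\mathbf y}\rangle .$$

By Cauchy–Schwarz,

$$\|\Phi\|^2\ge\mathbb E\sum_{\mathbf y}\sqrt{\Pr(\mathbf y|S)\Pr(\mathbf y|S')}\,\langle w_{S,\mathbf y},w_{S',\mathbf y}\rangle .$$

Let $u(y)=\min_x\Pr(y|x)$, and omit labels of probability zero. The weights in both sums are at least $c(\mathbf y)=\prod_iu(y_i)^2/\Pr(y_i)$. The weights in the first sum have total expectation one, and all inner products lie in $[0,1]$. Thus

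$$F(\rho)\le\|\Phi\|^2+1-\sum_{\mathbf y}c(\mathbf y).$$

Cauchy–Schwarz also gives $\sum_{\mathbf y}c(\mathbf y)\ge(\sum_yu(y))^{2n}\ge(1-\kappa)^{2n}$. Finally, $F(\rho)\ge1-2\beta$ by Lemma 1. ∎

### B. Selectors

We compare sources through their risks and their label frequency:

$$d_{\mathcal C}(\omega,\omega')=\max\Big\{|p_\omega-p_{\omega'}|,\ \max_{M\in\mathcal C}|l_\omega(M)-l_{\omega'}(M)|\Big\}.$$

This distance is induced by a seminorm and is invariant under $\flat$.

**Defn 3.** An *$(\epsilon,b,\gamma)$-selector* for $\mathcal C$ assigns to every source $\omega$ a PMF $\pi_\omega$ on $\mathcal C$ such that

1. $\pi_\omega$ gives mass at least $1-b$ to predictors that are $\epsilon$-optimal for $\omega$, and
2. $\mathrm{TV}(\pi_\omega,\pi_{\omega'})\le b$ whenever $d_{\mathcal C}(\omega,\omega')\le\gamma$.

A family *admits smooth selection* if for all $\epsilon,b>0$ there is one $\gamma>0$ for which each of its classes has an $(\epsilon,b,\gamma)$-selector.

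This property depends only on the convex sets of attainable vectors $(p_\omega,(l_\omega(M))_{M\in\mathcal C})$. A selector is thus a smooth soft-minimum in the spirit of [19], required only on attainable risks.

**Ex. 2.** Let $G_1,\dots,G_m$ be anticommuting Hermitian unitaries in dimension $D$, with $m\ge2$. Take the predictors $(I+G_i)/2$ and $I/2$. Their risks are $(1-x_i)/2$ and $1/2$, where $x_i=\operatorname{tr}G_i(\rho_+-\rho_-)$. Anticommutation forces $\|x\|_2\le1$.

Put $x^*=\max_ix_i$. Give predictor $i$ the weight $(x_i-\max\{\epsilon,x^*-\epsilon\})_+$, and give $I/2$ the weight $(2\epsilon-x^*)_+$. The weights are supported on $\epsilon$-optimal predictors and sum to at least $\epsilon$. At most $1+\epsilon^{-2}$ of them are nonzero, and each is $4$-Lipschitz in $d_{\mathcal C}$. Normalizing them shows that this family admits smooth selection.

It is not learnable. On the source $\rho_\pm=(I\pm G_i)/(2D)$, an LA with $\epsilon<1/2$ must identify $i$. Each sample carries at most one bit of Holevo information, so $\Omega(\log m)$ samples are needed.

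### C. Averaging over Blocks

Both directions of Thm. 3 use the following lemma. It combines the Ramsey homogenization of [12] with the fact that inner products cannot encode a long linear order, which is the stability of Hilbert space in the sense of [20]. For sets of integers, $B<B'$ means $\max B<\min B'$. The *order type* of a tuple records all comparisons between its entries, including equalities.

**Lemma 3.** *For all $k,J$ and $\eta>0$ there is $T=T(k,J,\eta)$ with the following property. For every map $v$ from $[T]^k$ to the unit ball of a real Hilbert space, there are nonempty sets $B_1<\dots<B_J$ in $[T]$ whose uniform averages*

$$\bar v(\mathbf j)=\mathbb E_{\mathbf t\in B_{j_1}\times\dots\times B_{j_k}}v(\mathbf t)$$

*satisfy $\|\bar v(\mathbf j)-\bar v(\mathbf j')\|\le\eta$ whenever $\mathbf j,\mathbf j'\in[J]^k$ have the same order type.*

*Proof.* Fix a small $\xi>0$ and large integers $L,R$. Color each $2k$-subset of $[T]$ by the table of inner products $\langle v(\mathbf t),v(\mathbf t')\rangle$, rounded down to multiples of $\xi$. Here $\mathbf t,\mathbf t'$ range over tuples from the subset and are indexed by the ranks of their entries. The number of colors depends only on $k$ and $\xi$.

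For large $T$, Ramsey's theorem gives a monochromatic set of any prescribed size. Reserve its last $2k$ points for padding smaller subsets, and call the remainder $\Lambda$. On $\Lambda$, the order type of the concatenation $(\mathbf t,\mathbf t')$ determines $\langle v(\mathbf t),v(\mathbf t')\rangle$ to within $\xi$. Choose $\Lambda_0\subset\Lambda$ of size $JR$ so that each of its points has $L$ points of $\Lambda\setminus\Lambda_0$ immediately on either side.

Suppose $(\mathbf t,\mathbf t')$ has distinct entries in $\Lambda_0$, and that $t_i$ and $t'_{i'}$ are neighbors in the joint order. Replace $t_i$ by one of the $L$ points just below $t'_{i'}$, or by one of the $L$ points just above it. Let $\bar u^-$ and $\bar u^+$ be the averages of $v$ over these two sets of choices.

The inner products between any two of these $2L$ vectors agree to within $\xi$. Expanding the square gives $\|\bar u^--\bar u^+\|^2\le4/L+2\xi$. Pairing with $v(\mathbf t')$, we see that exchanging $t_i$ and $t'_{i'}$ changes $\langle v(\mathbf t),v(\mathbf t')\rangle$ by at most

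$$\vartheta=2\xi+\sqrt{4/L+2\xi}.$$

At most $k^2$ such exchanges move all of $\mathbf t$ below all of $\mathbf t'$, and they preserve the separate order types $\tau(\mathbf t)$ and $\tau(\mathbf t')$. So the inner product is within $k^2\vartheta+\xi$ of a number $c(\tau(\mathbf t),\tau(\mathbf t'))\in[-1,1]$. Set $c=0$ on types with ties.

Split $\Lambda_0$ into consecutive blocks $B_1,\dots,B_J$ of size $R$. Two independent tuples drawn from products of blocks have $2k$ distinct entries, except with probability at most $2k^2/R$. For $\mathbf t$ drawn as in $\bar v(\mathbf j)$, the law of $\tau(\mathbf t)$ depends only on the order type of $\mathbf j$.

Hence, if $\mathbf j$ and $\mathbf j'$ have the same type, the three inner products among $\bar v(\mathbf j)$ and $\bar v(\mathbf j')$ are all within $k^2\vartheta+\xi+4k^2/R$ of one number. Choose $\xi,L,R$ to make this error at most $\eta^2/4$. ∎

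## IV. FINITE MEASUREMENT CLASSES ARE GENTLY LEARNABLE

The exponential mechanism [21] replaces ERM by a random choice with Gibbs weights. Our empirical risks are non-commuting operators, so we normalize their exponentials as in the square-root measurement [22]. No partition into compatible sets is required.

---

**Algorithm 1: Gentle ERM**

**Input:** A class $\mathcal C$, $n$ training samples, and $\lambda>0$.
**Output:** A predictor in $\mathcal C$ and the $n$ samples.

1. Let $\bar A_M=\frac1n\sum_{i=1}^nA_M^{(i)}$, where $A_M^{(i)}$ acts on sample $i$.
2. Set $V_M=e^{-\lambda\bar A_M/2}$ and $Z=\sum_MV_M^2$.
3. Apply the instrument with operators $K_M=V_MZ^{-1/2}$.
4. Return its outcome and the samples.

---

All these operators are block diagonal in the labels, as Defn 1 requires.

**Theorem 1.** *Let $|\mathcal C|=m$ and $\epsilon,\delta,\beta\in(0,1)$. With $\lambda=\epsilon^{-1}\ln(4m/\delta)$, Algorithm 1 is $(\epsilon,\delta)$-accurate and $\beta$-gentle whenever*

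$$n\ge\frac{9\ln^2(4m/\delta)}{\epsilon^2\min\{\beta,\delta\}}.$$

*Proof.* Let $\Omega$ purify $\rho^{\otimes n}$. Put $w_M=e^{-\lambda l_\rho(M)/2}$, $z=\sum_Mw_M^2$ and $g_M=w_M^2/z$.

For $X=\bar A_M-l_\rho(M)$, Jensen's inequality and Hoeffding's lemma give $1\le\langle\Omega|e^{uX}|\Omega\rangle\le e^{u^2/(8n)}$. Therefore, for $|u|\le\lambda$,

$$\|(e^{uX}-I)\Omega\|^2\le e^{u^2/(2n)}-1\le u^2/n .$$

Taking $u=-\lambda/2$, and then taking $u=-\lambda$ and summing over $M$, yields

$$\|(V_M-w_M)\Omega\|\le\frac{\lambda w_M}{2\sqrt n},\qquad\|(Z-z)\Omega\|\le\frac{\lambda z}{\sqrt n}.$$

Since $|\sqrt x-\sqrt z|\le|x-z|/\sqrt z$ for $x\ge0$, we also have $\|(\sqrt Z-\sqrt z)\Omega\|\le\lambda\sqrt{z/n}$.

The map $K=\sum_M|M\rangle\otimes K_M$ is an isometry, and

$$\sqrt z\,K\Omega=\sum_M|M\rangle\otimes V_M\Omega-K(\sqrt Z-\sqrt z)\Omega .$$

Consequently

$$\|K\Omega-\sqrt g\otimes\Omega\|\le r:=\frac{3\lambda}{2\sqrt n},\qquad r^2\le\tfrac14\min\{\beta,\delta\}.\tag{3}$$

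By (2), Cauchy–Schwarz and (3),

$$F(\rho)\ge|\langle\sqrt g\otimes\Omega,K\Omega\rangle|^2\ge(1-r^2/2)^2\ge1-\beta .$$

Lemma 1 now gives gentleness.

The predictors that are not $\epsilon$-optimal have $g$-mass at most $me^{-\lambda\epsilon}=\delta/4$. By (3), the LA outputs one of them with probability at most $(\sqrt\delta/2+r)^2\le\delta$. ∎

Is the second logarithm necessary? We answer with two compatible classes, both indexed by $h\in\{\pm1\}^q$:

$$\mathrm{All}_q:\ M_h=\sum_{j=1}^q|j,h_j\rangle\langle j,h_j|,\qquad\quad \mathrm{Lin}_q:\ M_h=\sum_{x\in\{\pm1\}^q}\frac{1+\langle h,x\rangle/q}{2}\,|x\rangle\langle x| .$$

The first acts on $\mathbb C^q\otimes\mathbb C^2$ and is sharp.

**Theorem 2.** *Let $\epsilon\le1/64$ and $\beta\le1/8$. Every $(\epsilon,1/4)$-accurate, $\beta$-gentle LA uses*

$$n\ge2^{-20}\frac{q^2}{\beta\epsilon^2}\ \text{ samples for }\mathrm{All}_q,\qquad n\ge2^{-20}\frac{q}{\beta\epsilon^2}\ \text{ samples for }\mathrm{Lin}_q .$$

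*Hence, in this range and at confidence $3/4$, the worst-case gentle sample complexity over classes of at most $m\ge2$ predictors is $\Theta(\log^2m/(\beta\epsilon^2))$.*

*Proof.* Let $a=32\epsilon\le1/2$ and $\theta\in[-a,a]^q$. In every atom below, the label $y$ is uniform.

- For $\mathrm{All}_q$, atom $(j,s)$ has feature $|j,ys\rangle$. Draw $j$ uniformly and then $s\in\{\pm1\}$ with mean $\theta_j$.
- For $\mathrm{Lin}_q$, atom $x$ has feature $|yx\rangle$. Draw the $x_j$ independently with means $\theta_j$.

In both cases the risk of $M_h$ is $\frac12-\langle h,\theta\rangle/(2q)$. Lemma 2 applies with $\kappa=0$.

The scores $\partial_j\ln p_\theta^n(S)$, $j\in[q]$, have mean zero and are orthogonal. Their variances are $n/(q(1-\theta_j^2))$ in the first case and $n/(1-\theta_j^2)$ in the second. They are thus at most $\sigma^2$, where $\sigma^2=2n/q$ and $\sigma^2=2n$ respectively. Since

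$$\partial_j\Phi=\mathbb E\big[\partial_j\ln p^n_\theta(S)\,(\sqrt{\mu_S}-\Phi)\big],$$

Bessel's inequality and Lemma 2 give $\sum_j\|\partial_j\Phi\|^2\le2\beta\sigma^2$.

Define $f_j(\theta)=\sum_hh_j\Phi(h)^2$. Then $|\partial_jf_j|\le2\|\partial_j\Phi\|$, so

$$\sum_j|\partial_jf_j|\le2\sqrt{2\beta q\sigma^2}.\tag{4}$$

The measure $\Phi^2$ has mass between $1-2\beta$ and $1$. Since $\Phi^2\le\mu_\rho$, at most $1/4$ of this mass lies on indices $h$ with $\langle h,\theta\rangle<\|\theta\|_1-2q\epsilon$. Therefore

$$\sum_j\theta_jf_j\ge\big(1-2\beta-\tfrac12\big)\|\theta\|_1-2q\epsilon\ge\tfrac14\|\theta\|_1-2q\epsilon .$$

Draw $\theta$ uniformly from $[-a,a]^q$. The right side has mean $qa/16$. Integrating by parts, as in fingerprinting arguments [23], and using (4),

$$\frac{qa}{16}\le\sum_j\mathbb E[\theta_jf_j]=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}{2}\,\partial_jf_j\Big]\le a^2\sqrt{2\beta q\sigma^2}.$$

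So $\sigma^2\ge2^{-19}q/(\beta\epsilon^2)$, which proves both bounds. For the last claim, take $q=\lfloor\log_2m\rfloor$ and use Thm. 1. ∎

**Remark 2.** The family $\{\mathrm{Lin}_q\}$ is learnable. Measure $x$ and output the signs of the empirical mean of $yx$; the expected excess risk is at most $1/\sqrt n$. These classes consist of bounded linear functions on a Euclidean ball, so they are also online learnable at a rate independent of $q$. By Thm. 2, neither property suffices for gentle learnability.

## V. GENTLE LEARNABILITY IS LEARNABILITY WITH SMOOTH SELECTION

**Theorem 3.** *A family of finite classes is gently learnable if and only if it is learnable and admits smooth selection.*

The bounds produced by the proof involve Ramsey numbers. They do not involve the cardinality or dimension of a class.

### A. From a Gentle LA to a Selector

Gentle learnability includes learnability. Given $\epsilon,b\in(0,1)$, we construct a selector.

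Put $\eta=b/16$, and let $n$ suffice for $(\epsilon/2,\eta)$-accurate, $\eta$-gentle LAs throughout the family. Set

$$T=T(n,2,\eta),\qquad\gamma=\min\Big\{\frac{\epsilon}{16T},\frac{\eta}{6nT}\Big\}.$$

Fix a class $\mathcal C$, such an LA, and a finite set $\mathcal N$ of sources that is $\gamma$-dense in $d_{\mathcal C}$. Call $x,x'\in\mathcal N$ *adjacent* if $d_{\mathcal C}(x,x')\le3\gamma$.

Let $\Pi$ be the set of maps $x\mapsto\pi_x$ on $\mathcal N$ such that each $\pi_x$ gives mass at least $1-\eta$ to predictors that are $(\epsilon-2\gamma)$-optimal for $x$. This set is nonempty, convex and compact. It suffices to find $\pi\in\Pi$ with $\mathrm{TV}(\pi_x,\pi_{x'})\le b$ for all adjacent pairs. Rounding each source to a nearest point of $\mathcal N$ then gives an $(\epsilon,b,\gamma)$-selector.

Total variation is convex in $\pi$. By the minimax theorem, it is enough to find, for each PMF $\nu$ on adjacent pairs, some $\pi\in\Pi$ with

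$$\mathbb E_{(x,x')\sim\nu}\mathrm{TV}(\pi_x,\pi_{x'})\le b.\tag{5}$$

We may take $\nu$ symmetric. Let $X_1,\dots,X_T$ be the Markov chain that starts from the marginal of $\nu$, stays put with probability $1/2$, and otherwise moves according to $\nu(x'|x)$. It is stationary, and every path has diameter at most $3\gamma T$.

For $\mathbf t\in[T]^n$, let $v(\mathbf t)$ be the square root of the output PMF on $X_{t_1}\otimes\cdots\otimes X_{t_n}$. As a function of the path, $v(\mathbf t)$ is a unit vector in $L^2(\text{paths};\mathbb R^{\mathcal C})$. Apply Lemma 3 in this space. We obtain nonrandom blocks $B_1<B_2$ such that $\Phi_j=\bar v(j,\dots,j)$ satisfy

$$\mathbb E\|\Phi_1-\Phi_2\|^2\le\eta^2 .$$

Let $\rho_j$ be the average of the sources $X_t$ over $t\in B_j$, and let $\mu_j=\mu_{\rho_j}$. On each path, $\Phi_j$ is the vector of Lemma 2 for this mixture, with $\kappa=3\gamma T$. Hence

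$$\|\mu_j-\Phi_j^2\|_1=1-\|\Phi_j\|^2\le3\eta .$$

Together with $\|\Phi_1^2-\Phi_2^2\|_1\le2\|\Phi_1-\Phi_2\|$, this gives

$$\mathbb E\|\mu_1-\mu_2\|_1\le8\eta.\tag{6}$$

Thus the past and the future of the walk produce almost the same PMF. The Markov property forces this PMF to be almost a function of the present. To see this, let $s=\max B_1$ and define

$$\pi_x=\mathbb E[\mu_2\mid X_s=x],\qquad\pi'_x=\mathbb E[\mu_2\mid X_{s+1}=x].$$

At points of probability zero, let $\pi_x$ be a point mass on an optimal predictor.

The PMF $\mu_1$ is determined by $X_1,\dots,X_s$, and $\mu_2$ by $X_{s+1},\dots,X_T$. Condition on the path up to time $s$, and separately on the path up to time $s+1$. Jensen's inequality and (6) give

$$\mathbb E\|\mu_1-\pi_{X_s}\|_1\le8\eta,\qquad\mathbb E\|\mu_1-\pi'_{X_{s+1}}\|_1\le8\eta .$$

So $\mathbb E\|\pi_{X_s}-\pi'_{X_{s+1}}\|_1\le16\eta$. Splitting according to whether the chain stays or moves,

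$$\tfrac12\,\mathbb E_\nu\|\pi_{x'}-\pi'_{x'}\|_1+\tfrac12\,\mathbb E_\nu\|\pi_x-\pi'_{x'}\|_1\le16\eta .$$

The triangle inequality yields $\mathbb E_\nu\|\pi_x-\pi_{x'}\|_1\le32\eta$, which is (5).

It remains to check that $\pi\in\Pi$. On every path, $\mu_2$ gives mass at least $1-\eta$ to predictors that are $\epsilon/2$-optimal for $\rho_2$. Since $d_{\mathcal C}(\rho_2,X_s)\le3\gamma T$, their excess risk for $X_s$ is at most $\epsilon/2+6\gamma T\le\epsilon-2\gamma$. This proves the "only if" part of Thm. 3. ∎

### B. Selectors Exclude Long Staircases

In this subsection and the next, $\mathfrak F$ is learnable and admits smooth selection. All bounds are uniform over $\mathcal C\in\mathfrak F$. We begin with a standard symmetrization argument.

**Lemma 4.** *For all $\gamma,b>0$ there is $R$ such that the average of $R$ IID random sources is within $\gamma$ of its mean in $d_{\mathcal C}$, with probability at least $1-b$.*

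*Proof.* Take an $(\alpha,\alpha)$-accurate LA on $n_0$ samples. Its expected excess risk is at most $2\alpha$. Fix sources $\omega_1,\dots,\omega_R$ and draw independent uniform signs $s_i$. Replace $\omega_i$ by $\omega_i^\flat$ when $s_i=-1$, and run the LA on the uniform mixture. The risk of $M$ on this mixture is

$$\frac12+\frac1R\sum_is_i\big(l_{\omega_i}(M)-\tfrac12\big).$$

The output is independent of the signs of the unsampled indices, so its expected risk is at least $\frac12-\frac{n_0}{2R}$. By the symmetry of the signs,

$$\mathbb E_s\max_M\frac1R\sum_is_i\big(l_{\omega_i}(M)-\tfrac12\big)\le2\alpha+\frac{n_0}{2R}.$$

Now let $e(M)$ be the risk for the average of the random sources minus the risk for their mean. Symmetrization bounds both $\mathbb E\max e$ and $\mathbb E\max(-e)$ by $4\alpha+n_0/R$. For a fixed $M_0\in\mathcal C$, we have $\max|e|\le\max e-\min e+|e(M_0)|$. The term $e(M_0)$ and the deviation of the label frequency each have variance at most $1/(4R)$.

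The expected distance is therefore at most $8\alpha+2n_0/R+R^{-1/2}$. Choose $\alpha$ small, then $R$ large, and apply Markov's inequality. ∎

The next notion is adapted from James's criterion for super-reflexivity [24].

**Defn 4.** Sources $\omega_1,\dots,\omega_T$ form an *$a$-staircase* if, for every $s<T$, the convex hulls of $\{\omega_t:t\le s\}$ and $\{\omega_t:t>s\}$ are at $d_{\mathcal C}$-distance at least $a$.

**Lemma 5.** *For each $a\in(0,1]$, all $a$-staircases have length at most some $T_0(a)$.*

*Proof.* Put $b=(a/160)^2$ and fix an integer $J>8/a$. Take a $(b,b,\gamma)$-selector $\pi$, take $R$ from Lemma 4, and let $T=T(2R,J+1,\sqrt b)$.

Suppose a staircase has length at least $\lceil2/a\rceil^2T$. Fix $M_0\in\mathcal C$. By pigeonhole, there is a subsequence $\omega_1,\dots,\omega_T$ on which $p_\omega$ and $l_\omega(M_0)$ each vary by at most $a/2$. This subsequence is again an $a$-staircase. For $\mathbf t\in[T]^{2R}$, define

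$$\omega(\mathbf t)=\frac1{2R}\sum_{i=1}^R\big(\omega_{t_i}^\flat+\omega_{t_{R+i}}\big),\qquad v(\mathbf t)=\frac1{\sqrt2}\Big(\sqrt{\pi_{\omega(\mathbf t)}},\ \sqrt{\pi_{\omega(\mathbf t)^\flat}}\Big).$$

Let $B_1<\dots<B_{J+1}$ be the blocks of Lemma 3, and let $\bar\omega_j$ be the average source on $B_j$. For $j\le J$ put

$$\rho_j=\tfrac12(\bar\omega_j^\flat+\bar\omega_{j+1}),\qquad g_j=l_{\bar\omega_{j+1}}-l_{\bar\omega_j}.$$

Then $l_{\rho_j}=(1+g_j)/2$. The staircase property gives $\max|g_j|\ge a$, while $|g_j(M_0)|\le a/2$. Hence

$$\max g_j-\min g_j\ge a/2.\tag{7}$$

Draw $\mathbf t$ uniformly from $B_j^R\times B_{j+1}^R$. Then $\omega(\mathbf t)$ is an average of $R$ IID sources with mean $\rho_j$. By Lemma 4, the selector property and (1), the mean of $v(\mathbf t)$ is within $2\sqrt b$ of

$$w_j=\frac1{\sqrt2}\Big(\sqrt{\pi_{\rho_j}},\sqrt{\pi_{\rho_j^\flat}}\Big).$$

The index tuples $(j,\dots,j,j+1,\dots,j+1)$ share one order type. Lemma 3 therefore gives $\|w_j-w_1\|\le5\sqrt b$. By (1), both $\mathrm{TV}(\pi_{\rho_j},\pi_{\rho_1})$ and $\mathrm{TV}(\pi_{\rho_j^\flat},\pi_{\rho_1^\flat})$ are at most $8\sqrt b$.

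Draw $M\sim\pi_{\rho_1}$ and $M'\sim\pi_{\rho_1^\flat}$. For every $j$, their expected excess risks on $\rho_j$ and $\rho_j^\flat$ respectively are at most $2b+8\sqrt b\le10\sqrt b$. With (7), this gives

$$\mathbb E[g_j(M')-g_j(M)]\ge a/2-40\sqrt b=a/4 .$$

The sum of the left side over $j\le J$ telescopes to at most $2$. This contradicts $J>8/a$. ∎

### C. From a Selector to a Gentle LA

We first estimate all the risks, without regard to damage. As in Aaronson's shadow tomography [25], we repeatedly look for a predictor on which a guessed source is wrong. Here the search is done by the LA, and the number of rounds is bounded by Lemma 5.

The LA can do this search because, for a known source $\omega$, we can simulate the sources $(\rho+\omega^\flat)/2$ and $(\rho^\flat+\omega)/2$. Their risks are $\frac12\pm\frac12(l_\rho-l_\omega)$.

---

**Algorithm 2: Estimating all risks**

**Input:** A class $\mathcal C$, samples from $\rho$, and $a\in(0,1]$.
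**Output:** A description of a source.

1. Estimate $p_\rho$ to within $a$ and record the estimate. Choose any source $\omega_1$.
2. For $s=1,\dots,T_0(a)$:
   - Choose an $a$-dense finite subset $\mathcal N_s$ of the convex hull of $\omega_1,\dots,\omega_s$.
   - For each $\omega\in\mathcal N_s$, run the LA with accuracy $a/2$ on $(\rho+\omega^\flat)/2$ and on $(\rho^\flat+\omega)/2$. Estimate the risks under $\rho$ of both outputs to within $a$, and record them.
   - If some $\omega\in\mathcal N_s$ matches all records to within $5a$, return it.
   - Otherwise choose a source $\omega_{s+1}$ that matches all records to within $a$.
3. If a choice is impossible, or the loop ends, return any source.

---

Each call and each estimate uses fresh samples.

**Lemma 6.** *For all $\gamma,b>0$, a bounded number of samples suffices to output a source $\hat\omega$ with $d_{\mathcal C}(\hat\omega,\rho)\le\gamma$, with probability at least $1-b$.*

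*Proof.* Run Algorithm 2 with $a=\min\{1,\gamma/7\}$. A grid of convex coefficients bounds $|\mathcal N_s|$ in terms of $s$ and $a$. The number of calls and estimates is thus bounded, and we can make them all succeed with probability at least $1-b$. Assume that they do.

Let $d_s\le d_{\mathcal C}$ be the distance computed from the coordinates recorded through round $s$. For $\omega\in\mathcal N_s$, the two calls find a minimizer and a maximizer of $l_\rho-l_\omega$, each to within $a$. So $d_{\mathcal C}(\omega,\rho)\le d_s(\omega,\rho)+a$. Any source returned inside the loop is therefore within $7a$ of $\rho$.

Suppose round $s$ returns nothing. Then $d_s(\omega,\rho)>4a$ on $\mathcal N_s$, and so $d_s(\omega,\rho)>3a$ on the convex hull of $\omega_1,\dots,\omega_s$. The choice of $\omega_{s+1}$ is possible, since $\rho$ itself qualifies. All later candidates, and their convex combinations, satisfy $d_s(\cdot,\rho)\le2a$.

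The candidates thus form an $a$-staircase. If the loop ended without returning, this staircase would have length $T_0(a)+1$, contradicting Lemma 5. ∎

We now complete the proof of Thm. 3. Take $b\le1/16$ and an $(\epsilon,b,\gamma)$-selector $\pi$. Let $\{E_\omega\}$ be the finite POVM on $n$ samples that implements Lemma 6, indexed by the source it outputs. It is block diagonal in the labels. We do not perform this POVM, but use it to define

$$K_M=\sum_\omega\sqrt{\pi_\omega(M)}\,E_\omega .$$

Operator convexity of the square gives $\sum_MK_M^2\le\sum_{M,\omega}\pi_\omega(M)E_\omega=I$. Complete these operators to an instrument by adding $(I-\sum_MK_M^2)^{1/2}$, with an arbitrary output.

Let $u_M=\operatorname{tr}(K_M\rho^{\otimes n})$. Then $u=\mathbb E\sqrt{\pi_{\hat\omega}}$, so $\|u\|\le1$. By Lemma 6 and (1),

$$\langle u,\sqrt{\pi_\rho}\rangle\ge(1-b)^2\ge1-2b .$$

By (2) and Lemma 1, the damage is at most $1-\|u\|^2\le4b$.

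The output is $M$ with probability at least $\operatorname{tr}(K_M^2\rho^{\otimes n})\ge u_M^2$. The restriction of $u$ to the $\epsilon$-optimal predictors has norm at least $1-2b-\sqrt b$. The LA therefore fails with probability at most $4b+2\sqrt b$. Since $b$ can be arbitrarily small, the family is gently learnable. ∎

### D. Compatible Partitions

We return to the partitions of [1]. A compatible set of sharp measurements is diagonal in some basis, and so defines a class of Boolean functions on that basis. Its *Littlestone dimension* is the largest depth of a complete binary query tree all of whose branches are realized by the class. We use two classical results.

- **(A)** If the Littlestone dimension is at least $L$, then for $T=\lfloor\log_2L\rfloor$ there are points $x_1,\dots,x_T$ and functions $f_1,\dots,f_T$ in the class with $f_s(x_t)=\mathbb 1(t\le s)$. This is due to Shelah and Hodges; see [12].
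- **(B)** For all $L,\epsilon,\delta,b$ there is $n$ such that every Boolean class on a finite set with Littlestone dimension at most $L$ has an agnostic $(\epsilon,\delta)$-learner on $n$ samples that outputs a member of the class and is *$b$-replicable*. This means that two runs with independent samples and shared randomness agree with probability at least $1-b$. It follows from proper private learning [14], its agnostic extension [15], and the conversion of privacy to replicability [16].

**Corollary 1.** *Fix $r$. Suppose every class in $\mathfrak F$ is partitioned into at most $r$ compatible sets of sharp measurements. Then $\mathfrak F$ is gently learnable if and only if the Littlestone dimensions of these sets are bounded. In particular, the family of Ex. 1 is not gently learnable.*

*Proof.* Suppose the dimensions are unbounded. By (A), the sources $|x_t\rangle\langle x_t|\oplus0$ form arbitrarily long $1$-staircases. Thm. 3 and Lemma 5 then exclude gentle learnability. In Ex. 1 such staircases are given directly by $x_t=t$.

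Conversely, fix one compatible set and its learner from (B). Let $\nu_z$ be that learner's output PMF on the classical labeled sample $z$. In the common eigenbasis, put

$$K_M=\sum_z\sqrt{\nu_z(M)}\,|z\rangle\langle z| .$$

Risks depend only on the diagonal of the source, so this LA is $(\epsilon,\delta)$-accurate for the set. Let $z,z'$ be independent samples from that diagonal. By (2), (1) and replicability,

$$F(\rho)\ge\mathbb E\langle\sqrt{\nu_z},\sqrt{\nu_{z'}}\rangle\ge1-\mathbb E\,\mathrm{TV}(\nu_z,\nu_{z'})\ge1-b .$$

Run these LAs on separate batches, one for each set of the partition. Then run Algorithm 1 on their at most $r$ outputs, using one more batch and parameters $(\epsilon,\delta,b)$. By union bounds, the combined LA is $(2\epsilon,(r+1)\delta)$-accurate and $(r+1)b$-gentle. ∎

**Remark 3.** Lemma 6 shows that in every gently learnable family, one joint measurement of boundedly many samples estimates all the risks. The ERM principle of [1] is therefore sufficient for these families, however incompatible their predictors are. Our proof of this uses smooth selection. We do not know whether learnability alone implies it.
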